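# Regret Walrasian Equilibria without Forced Purchases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regret Walrasian equilibrium, as defined by Duguet, Harks, Schmidt, and Schwarz, clears the market exactly and is judged by the total utility that the buyers forgo. Such an equilibrium may charge buyers for items they do not want. We ask how much regret is unavoidable when purchases are voluntary. We consider $n$ players with monotone subadditive valuations, $m$ items in unit supply, and optimal welfare $\mathrm{OPT}$. For every $\varepsilon\in(0,1]$, there is an equilibrium with welfare at least $(1-\varepsilon)\mathrm{OPT}$ and regret $O(1/\varepsilon)\,\mathrm{OPT}$ in which no part of a bundle costs more than it is worth to its buyer. If buyers may also return items for a refund, the same welfare is attainable with regret $O(1/\varepsilon+\log\min\{n,m\})\,\mathrm{OPT}$. In this case the worst-case ratio of regret to $\mathrm{OPT}$ is $\Theta(\min\{n,\,1/\varepsilon+\log n\})$ for large $n$, already for XOS valuations. For the first requirement, we also give a randomized polynomial-time algorithm with value and demand oracles. In expectation, it has regret $O(\mathrm{OPT})$ and nearly half the optimal welfare.

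## 1. Introduction

A Walrasian equilibrium of a combinatorial market consists of an allocation and item prices such that

(a) no item is allocated beyond its supply,

(b) every player receives a utility-maximizing bundle, and

(c) every unsold item has price zero.

With indivisible items, these conditions are often incompatible. Duguet et al. (2025) keep (a) and (c) and minimize the total violation of (b), which they call the *regret*. For monotone valuations on the full bundle domain, they show that the minimum regret equals the additive integrality gap of the configuration LP. For subadditive valuations and unit supplies, this gap is at most the optimal welfare (Feige 2009).

Their argument takes optimal LP prices and hands all leftover items to some player, who must pay for them. In their first example, a player pays $1/2$ for an item that is worthless to her. If she declines, the price of the item drops to zero, and every other player may regret not getting it. Their general bound for setting such prices to zero loses a factor $n$, even with unit supplies. This raises the question studied here:

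> How much regret is needed to clear the market if nobody can be forced to buy?

### 1.1. Our Results

All positive results assume unit supplies and monotone subadditive valuations. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

We consider two forms of voluntary trade. An equilibrium is *loss-free* if no part of a player's bundle costs more than her value for that part. In particular, her utility is nonnegative. It is *return-proof* if no player gains by returning some of her items for a refund. For subadditive valuations, the second property implies the first.

**Regret Bounds.** Ruling out losses costs only a constant multiple of $\mathrm{OPT}$.

**Theorem 4.3 (Informal).** *For every $\varepsilon\in(0,1]$, there is a loss-free equilibrium with welfare at least $(1-\varepsilon)\mathrm{OPT}$ and regret $O(1/\varepsilon)\,\mathrm{OPT}$.*

The main step is a price-adjustment theorem whose bound has no factor depending on $n$ or $m$ (Theorem 4.2). It sells the leftover items to a sequence of ever smaller random groups of players.

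Allowing returns adds a logarithmic term.

**Theorem 4.1 (Informal).** *For every $\varepsilon\in(0,1]$, there is a return-proof equilibrium with welfare at least $(1-\varepsilon)\mathrm{OPT}$ and regret $O(1/\varepsilon+\log\min\{n,m\})\,\mathrm{OPT}$.*

Both proofs use an idea from voting theory, with the items as voters and price vectors as candidates.

**Polynomial-Time Algorithms.** Loss-free equilibria can be computed with essentially the welfare guarantee of Feige's algorithm.

**Theorem 5.1 (Informal).** *Fix $\varepsilon\in(0,1/2)$. Given rational valuations with value and demand oracles, a randomized polynomial-time algorithm finds a loss-free equilibrium with expected welfare at least $(1/2-\varepsilon)\mathrm{OPT}$ and expected regret $O(\varepsilon^{-1}\log\varepsilon^{-1})\,\mathrm{OPT}$.*

**Lower Bounds.** Both terms in Theorem 4.1 are necessary.

**Corollary 6.3 (Informal).** *For $n\ge128$, the worst-case minimum regret of return-proof equilibria with welfare at least $(1-\varepsilon)\mathrm{OPT}$ is $\Theta(\min\{n,\,1/\varepsilon+\log n\})\,\mathrm{OPT}$, both for subadditive and for XOS valuations.*

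The logarithmic lower bound needs no welfare requirement. It holds in markets whose unrestricted minimum regret is $o(\mathrm{OPT})$.

Our bounds concern total regret, not the regret of each player. We have not optimized the constants, and those for loss-free equilibria are very large. We do not know whether the dependence on $\varepsilon$ in Theorem 4.3 is tight, or whether Theorem 4.1 has a polynomial-time counterpart.

### 1.2. Related Work

*1.2.1. Voluntary Trade.* Return-proofness is the voluntary-exchange condition of equilibria with rationing (Drèze 1975). It is also the notion of individual rationality used in trading networks (Hatfield et al. 2013), and Lehmann (2020) calls it strong individual rationality. Loss-freeness corresponds to strong no-overbidding in item auctions (Christodoulou et al. 2016).

*1.2.2. Relaxations of Walrasian Equilibria.* The closest results concern the conditional equilibria of Fu et al. (2012). There, the market clears, utilities are nonnegative, and no player wants to add items to her bundle. No player can then reach a utility above the value of her own bundle, so the regret is at most $\mathrm{OPT}$. An optimal allocation is supported in this way by return-proof prices for submodular valuations (Lehmann 2020, Theorem 3), and by loss-free prices for XOS valuations (Christodoulou et al. 2016; Fu et al. 2012).

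For subadditive valuations, conditional equilibria need not exist; see Feldman et al. (2022), who use two prices per item instead. Passing to additive lower bounds on the valuations loses a factor of order $\log m$ (Bhawalkar and Roughgarden 2011; Dütting and Kesselheim 2017). Theorem 4.3 avoids this factor. Posted prices (Dütting et al. 2020) and stable item prices (Feldman et al. 2015) respect voluntary trade but allow unsold items to have positive prices.

*1.2.3. Condorcet Winning Sets.* Elkind et al. (2015) asked for small committees such that few voters prefer any outsider to all committee members. Committees of constant size exist (Jiang et al. 2020; Charikar et al. 2025; Song et al. 2025). Section 3 transfers this phenomenon to prices. The fixed-point and sampling argument there parallels that of Song et al., and the subsequent iteration follows Jiang et al. We give a direct proof of the form that we need.

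## 2. Model

A market has a set $N$ of $n\ge2$ players and a set $R$ of $m$ items, each in unit supply. Player $i$ has a monotone valuation $\pi_i:2^R\to\mathbb R_+$ with $\pi_i(\emptyset)=0$. Unless stated otherwise, valuations are *subadditive*, meaning $\pi_i(A\cup B)\le\pi_i(A)+\pi_i(B)$. This includes *XOS* valuations, which are maxima of nonnegative additive functions, and these include all monotone submodular valuations.

An allocation $x=(x_i)_{i\in N}$ consists of disjoint bundles. Its welfare is $\pi(x)=\sum_i\pi_i(x_i)$, and we assume that the optimal welfare $\mathrm{OPT}$ is positive. An *outcome* is a pair $(x,\lambda)$ with prices $\lambda\in\mathbb R_+^R$. We write $\lambda(A)=\sum_{j\in A}\lambda_j$ and $(a)_+=\max\{a,0\}$, and $\lambda\wedge\lambda'$ is the coordinatewise minimum.

For $T\subseteq R$, define
$$v_i(\lambda;T)=\max_{A\subseteq T}\{\pi_i(A)-\lambda(A)\},\qquad W(\lambda;T)=\sum_{i\in N}v_i(\lambda;T).$$
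We omit $T$ if $T=R$, and we call a bundle attaining $v_i(\lambda)$ *demanded*. The quantity $W(\lambda;T)$ depends only on the prices in $T$. It is continuous and nonincreasing in $\lambda$, and nondecreasing in $T$.

Let $\sigma(x,\lambda)=\sum_i(\pi_i(x_i)-\lambda(x_i))$ be the total utility. Let $S(x,\lambda)$ be the total price of the unsold items, called the seller regret. Then
$$\pi(x)=\sigma(x,\lambda)+\lambda(R)-S(x,\lambda).\tag{1}$$
The regret of an outcome is $\mathrm{Reg}(x,\lambda)=W(\lambda)-\sigma(x,\lambda)$. We call the outcome an *equilibrium* if $S(x,\lambda)=0$. Thus, a $\Delta$-regret Walrasian equilibrium is an equilibrium with regret at most $\Delta$.

**Definition 2.1 (Voluntary Trade).** A bundle $x_i$ is

(a) *loss-free* at $\lambda$ if $\lambda(A)\le\pi_i(A)$ for all $A\subseteq x_i$;

(b) *return-proof* at $\lambda$ if $\pi_i(x_i)-\lambda(x_i)=v_i(\lambda;x_i)$.

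An outcome has either property if all its bundles do.

A loss-free bundle stays loss-free when items are removed or prices are lowered. Under either property, utilities are nonnegative, so $\mathrm{Reg}(x,\lambda)\le W(\lambda)$. For the upper bounds, it therefore suffices to bound $W(\lambda)$.

**Lemma 2.2.** *The following statements hold.*

(a) *Every return-proof bundle, and hence every demanded bundle, is loss-free.*

(b) *Each $v_i(\lambda;\cdot)$ is subadditive, and so is $W(\lambda;\cdot)$.*

(c) *$W(\lambda\wedge\lambda')\le W(\lambda)+W(\lambda')$.*

*Proof.* If $x_i$ is return-proof and $A\subseteq x_i$, then $\lambda(A)\le\pi_i(x_i)-\pi_i(x_i\setminus A)\le\pi_i(A)$. For (b), split a bundle $A\subseteq T\cup T'$ into $A\cap T$ and $A\setminus T$, and use subadditivity of $\pi_i$. For (c), apply (b) to $T=\{j:\lambda_j\le\lambda'_j\}$ and its complement. ∎

By duality, the value of the configuration LP is
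$$\rho=\min_{\lambda\ge0}\{W(\lambda)+\lambda(R)\}.$$
We fix a minimizer $\lambda^*$. Feige (2009) proved that $\mathrm{OPT}\le\rho\le2\,\mathrm{OPT}$ for monotone subadditive valuations.

Without subadditivity, voluntary trade can cost a factor of order $n$.

**Example 2.3.** Take three items. For each of the three pairs, take $k$ players who have value 1 for bundles containing that pair and value 0 otherwise. Then $\mathrm{OPT}=1$ and $\rho=3/2$, so the unrestricted minimum regret is $1/2$. In an equilibrium with nonnegative utilities, (1) gives $\lambda(R)\le1$. Hence $W(\lambda)\ge k(3-2\lambda(R))\ge k$, and the regret is at least $n/3-1$.

## 3. Undominated Prices

We look for prices that are high enough to keep $W$ small, but low enough that every large set of positively priced items attracts buyers. To measure size, put
$$w_j=\lambda_j^*+\rho/m,\qquad \kappa=4\rho.$$
The choice of $\lambda^*$ gives
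$$w(R)\le2\rho,\qquad W(\lambda^*)+2w(R)\le\kappa,\qquad \pi_i(A)\le v_i(\lambda^*)+w(A)\quad\text{for all }i,A.\tag{2}$$
Call a set $T$ *quiet* at prices $p$ if $p_j>0$ for all $j\in T$ and $W(p;T)\le\kappa$.

**Theorem 3.1.** *For every $P\subseteq R$ and $\alpha\in(0,1]$, there are prices $p\ge0$ on $P$ such that $W(p;P)\le24\kappa/\alpha$ and every quiet set $T\subseteq P$ satisfies $w(T)\le\alpha\,w(P)$.*

To see the link to voting, regard each item $j$ as a voter of weight $w_j$ who prefers its own price to be low. The candidates are the price vectors $p'\ge0$ with $W(p')\le\kappa$. The items that strictly prefer a given candidate to $p$ form a quiet set. So no candidate beats $p$ with more than an $\alpha$-fraction of the vote.

Before proving the theorem, we use it to clear the market approximately.

**Corollary 3.2.** *For every $\varepsilon\in(0,1]$, there is a return-proof outcome $(x,\lambda)$ with $\lambda\le\lambda^*$ and*
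$$W(\lambda)\le385\rho/\varepsilon,\qquad S(x,\lambda)\le\varepsilon\,\mathrm{OPT},\qquad \pi(x)\ge(1-\varepsilon)\mathrm{OPT}.$$

*Proof.* Apply Theorem 3.1 with $P=R$ and $\alpha=\varepsilon/4$, and let $\lambda=p\wedge\lambda^*$. Lemma 2.2(c) gives $W(\lambda)\le384\rho/\varepsilon+\rho$.

Let $x$ maximize $\sigma(\cdot,\lambda)$ over all allocations. Then $(x,\lambda)$ is return-proof. Let $T$ be the set of unsold items with $\lambda_j>0$. No player gains by exchanging her bundle for a subset of $T$, so
$$W(p;T)\le W(\lambda;T)\le\sigma(x,\lambda)\le\mathrm{OPT}\le\kappa.$$
Thus $T$ is quiet at $p$, and
$$S(x,\lambda)=\lambda(T)\le w(T)\le\varepsilon\rho/2\le\varepsilon\,\mathrm{OPT}.$$
Comparison with a welfare-optimal allocation gives $\sigma(x,\lambda)\ge\mathrm{OPT}-\lambda(R)$. By (1), $\pi(x)\ge\mathrm{OPT}-S(x,\lambda)$. ∎

The next lemma prices three quarters of $P$ by weight. Fix a number $K>\max_{i,j}\pi_i(\{j\})$. By subadditivity, adding an item of price $K$ to a set $T$ does not change $W(p;T)$.

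**Lemma 3.3.** *For every $P\subseteq R$ and $\beta\in(0,1)$, there are prices $p\ge0$ on $P$ and a set $C\subseteq P$ with*
$$w(P\setminus C)\le w(P)/4,\qquad W(p;C)\le6\kappa/\beta,$$
*such that every quiet set $T\subseteq P$ satisfies $w(T)\le\beta\,w(P)$.*

*Proof.* Assume $P\neq\emptyset$. For $\zeta\in[-1,K]^P$, define prices and weights by
$$p^\zeta_j=(\zeta_j)_+,\qquad w^\zeta_j=w_j\min\{1,1+\zeta_j\}.$$
Let $\mathcal T(\zeta)$ be the family of sets $T\subseteq P$ that maximize
$$\Phi(\zeta,T)=w^\zeta(T)-w(P)\big(W(p^\zeta;T)/\kappa-1\big)_+.$$
On $[-1,K]^P\times[0,1]^P$, consider the correspondence
$$(\zeta,\xi)\mapsto\operatorname*{arg\,max}_{\zeta'\in[-1,K]^P}\sum_{j\in P}(\beta-\xi_j)\zeta'_j\ \times\ \operatorname{conv}\{\mathbf 1_T:T\in\mathcal T(\zeta)\}.$$
Its values are nonempty and convex. Its graph is closed because $\Phi$ is continuous in $\zeta$. By Kakutani's theorem, it has a fixed point $(\zeta,\xi)$. So there is a random set $\mathbf T\in\mathcal T(\zeta)$ with $\Pr[j\in\mathbf T]=\xi_j$, and
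$$\xi_j<\beta\implies\zeta_j=K,\qquad \xi_j>\beta\implies\zeta_j=-1.$$

If $\zeta_j=K$, adding $j$ to a set strictly increases $\Phi$, so $\xi_j=1$. Hence $\xi_j\ge\beta$ for all $j$. Moreover, $w_j^\zeta=0$ whenever $\xi_j>\beta$. It follows that
$$\mathbb E\,w^\zeta(\mathbf T)=\beta\,w^\zeta(P)\le\beta\,w(P).$$
Put $p=p^\zeta$. Every quiet set $T$ satisfies
$$w(T)=\Phi(\zeta,T)\le\mathbb E\,\Phi(\zeta,\mathbf T)\le\beta\,w(P).$$

Finally, $\Phi(\zeta,\mathbf T)\ge\Phi(\zeta,\emptyset)=0$ implies $W(p;\mathbf T)\le2\kappa$. Let $C$ be the union of $\lceil2/\beta\rceil\le3/\beta$ independent copies of $\mathbf T$. Lemma 2.2(b) gives $W(p;C)\le6\kappa/\beta$. Each item of $P$ is missed with probability at most $e^{-2}<1/4$, so some realization has $w(P\setminus C)\le w(P)/4$. ∎

*Proof of Theorem 3.1.* Let $\beta_s=2^{s-1}\alpha$ for $s\ge0$, and let $h$ be the first index with $\beta_h\ge1$. Start with $P_0=P$. For $s<h$, apply Lemma 3.3 to $(P_s,\beta_s)$, keep the resulting prices on the resulting set $C_s$, and put $P_{s+1}=P_s\setminus C_s$. Give price $K$ to the items of $C_h:=P_h$. Then
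$$W(p;P)\le\sum_{s<h}6\kappa/\beta_s\le24\kappa/\alpha.$$
Subsets of quiet sets are quiet. Hence a quiet set $T$ satisfies
$$w(T\cap C_s)\le\beta_s\,w(P_s)\le\beta_s4^{-s}w(P)=2^{-s-1}\alpha\,w(P)$$
for $s<h$. The same holds for $s=h$ because $\beta_h\ge1$. Summing over $s$ completes the proof. ∎

## 4. Regret Bounds

We now remove the seller regret that remains in Corollary 3.2.

### 4.1. Return-Proof Equilibria

Taking one item from a return-proof bundle can make its owner return many others. We therefore let players exchange whole bundles only, and only for unsold items.

**Theorem 4.1.** *For every market with unit supplies and monotone subadditive valuations, and every $\varepsilon\in(0,1]$, there is a return-proof equilibrium $(x,\lambda)$ with*
$$\pi(x)\ge(1-\varepsilon)\mathrm{OPT},\qquad \mathrm{Reg}(x,\lambda)=O\big(1/\varepsilon+\log\min\{n,m\}\big)\,\mathrm{OPT}.$$

*Proof.* Start with the outcome of Corollary 3.2. The *pool* $P$ is the set of unsold items with positive price. One round consists of two steps.

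1. Replace the prices on $P$ by those of Theorem 3.1 with $\alpha=1/2$. Let $T$ be the set of items of $P$ whose new price is positive.
2. While some player $i$ satisfies
$$v_i(\lambda;T)>v_i(\lambda^*)+2w(x_i),\tag{3}$$
replace $x_i$ by a bundle $A\subseteq T$ attaining $v_i(\lambda;T)$, and delete $A$ from $T$. Her old bundle becomes unsold but is not added to $T$.

Only unsold items are repriced, and every new bundle is optimal among its subsets. So the outcome stays return-proof. By Lemma 2.2(b), a round increases $W(\lambda)$ by at most $48\kappa$.

In each exchange, (2) and (3) give
$$v_i(\lambda^*)+w(A)\ge\pi_i(A)>v_i(\lambda^*)+2w(x_i)\ge\pi_i(x_i).$$
Thus welfare increases and $w(A)>2w(x_i)$. In particular, $A\ne\emptyset$, so step 2 terminates.

At termination, $W(\lambda;T)\le W(\lambda^*)+2w(R)\le\kappa$. So $T$ is quiet and $w(T)\le w(P)/2$. The bundles taken during the round have total weight at most $w(P)-w(T)$, and the bundles given up weigh at most half as much. The new pool therefore has weight at most
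$$w(T)+\tfrac12\big(w(P)-w(T)\big)\le\tfrac34\,w(P).$$

Initially $w(P)\le2\rho$. After $O(1+\log\min\{n,m\})$ rounds, we have $w(P)<\rho/\min\{n,m\}$. If $m\le n$, the pool is empty, because each item weighs at least $\rho/m$. Otherwise, set the prices on $P$ to zero. By Lemma 2.2(b) and (2), this increases $W(\lambda)$ by at most
$$\sum_{i\in N}\pi_i(P)\le W(\lambda^*)+n\,w(P)\le2\rho.$$
The outcome is now an equilibrium, and $\rho\le2\,\mathrm{OPT}$ gives the regret bound. ∎

### 4.2. Loss-Free Equilibria

In the proof above, every round may cost a constant multiple of $\mathrm{OPT}$. For loss-free outcomes, a different procedure makes the costs summable.

**Theorem 4.2 (Price Adjustment).** *Consider a market with unit supplies and monotone subadditive valuations. Let $(y,\mu)$ be a loss-free outcome and let $0<q\le2^{-44}$. There is a random loss-free equilibrium $(x,\lambda)$ such that $\Pr[x_i=y_i]\ge1-q$ for every player $i$ and*
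$$\mathbb E\,W(\lambda)\le3W(\mu)+O\big(\ln(1/q)\big)\cdot\big(\mu(R)+S(y,\mu)/q\big).$$

We first state the main consequence.

**Theorem 4.3.** *For every market with unit supplies and monotone subadditive valuations, and every $\varepsilon\in(0,1]$, there is a loss-free equilibrium $(x,\lambda)$ with*
$$\pi(x)\ge(1-\varepsilon)\mathrm{OPT},\qquad \mathrm{Reg}(x,\lambda)=O(1/\varepsilon)\,\mathrm{OPT}.$$

*Proof.* Take $(y,\mu)$ from Corollary 3.2 with parameter $\varepsilon/2$. It is loss-free by Lemma 2.2(a). Apply Theorem 4.2 with $q=2^{-44}\varepsilon$. Both $\mu(R)$ and $S(y,\mu)/q$ are $O(\mathrm{OPT})$, so $\mathbb E\,W(\lambda)=O(1/\varepsilon)\,\mathrm{OPT}$.

The variable $Z=\sum_{i:\,x_i\ne y_i}\pi_i(y_i)$ has mean at most $q\,\mathrm{OPT}$. By Markov's inequality, some realization has both $W(\lambda)\le3\,\mathbb E\,W(\lambda)$ and $Z\le3q\,\mathrm{OPT}$. Its welfare is at least $\pi(y)-Z\ge(1-\varepsilon)\mathrm{OPT}$. ∎

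The proof of Theorem 4.2 lowers the prices of a pool until each of its items is either free or heavily demanded.

**Lemma 4.4.** *Let $\mu\ge0$, $P\subseteq R$, and $t>0$. There are prices $0\le\lambda\le\mu$ and independent random bundles $D_i$, each demanded by player $i$ at $\lambda$, such that*
$$W(\lambda)\le W(\mu)+t\,\mu(P),\qquad \sum_{i\in N}\Pr[j\in D_i]\ge t\quad\text{for all }j\in P\text{ with }\lambda_j>0.$$
*In particular, $\lambda$ vanishes on $P$ if $t>n$.*

*Proof.* Minimize $W(\lambda)+t\lambda(P)$ over $0\le\lambda\le\mu$. Comparison with $\lambda=\mu$ gives the first inequality. The minimization is the linear program
$$\min\Big\{\sum_i\nu_i+t\lambda(P)\ :\ \nu_i+\lambda(A)\ge\pi_i(A)\ \text{ for all }i,A,\quad 0\le\lambda\le\mu\Big\}.\tag{4}$$
Let $a_{i,A}\ge0$ be optimal multipliers for the bundle constraints, and let $\gamma_j\ge0$ be those for $\lambda_j\le\mu_j$. Dual feasibility gives $\sum_Aa_{i,A}=1$. By complementary slackness, $a_{i,A}>0$ only for demanded bundles, and $\sum_i\sum_{A\ni j}a_{i,A}=t+\gamma_j$ for all $j\in P$ with $\lambda_j>0$. Let $D_i=A$ with probability $a_{i,A}$. ∎

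A small random group of players can thus buy almost all positively priced items of a pool, provided that the pool does not depend on the group. The members of the group give up their old bundles, however, and these must be sold as well. We draw groups $G_1,G_2,\dots$ of rapidly decreasing expected size in advance. Most of what $G_{s+1}$ gives up is sold to the *preceding*, larger group $G_s$. Delays in the construction keep each pool independent of the group that buys it.

*Proof of Theorem 4.2.* **Construction.** For $s\ge1$, put
$$q_s=q\,2^{-s^2},\qquad t_s=\big\lceil 2\ln(1/q_{s+2})/q_s\big\rceil.$$
Let $h=\lceil\sqrt{\log_2n}\,\rceil$, so that $t_s>n$ for $s>h$. For $1\le s\le h$, put each player into $G_s$ with probability $q_s$, with all choices independent. Set $G_0=N$ and $G_s=\emptyset$ for $s>h$. All players are *active* in stage 0. The players in $G_s\setminus G_{s-1}$ are active in stage $s\ge1$.

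Stage $s$ has a pool $P_s$, prices $\lambda^s$, and disjoint bundles $y_i^s\subseteq P_s$. We start from
$$P_0=R,\qquad y^0=y,\qquad \lambda^{-2}=\lambda^{-1}=\lambda^0=\mu.$$
Write $y^r(G)=\bigcup_{i\in G}y^r_i$. For $r\ge0$, let
$$L_r=\{j\in P_r\setminus y^r(N):\lambda^r_j>0\}\ \cup\ y^r(G_{r+2}\cup G_{r+3}),$$
and let $L_r=\emptyset$ for $r<0$. So $L_r$ contains the positively priced items that stage $r$ fails to sell, and the items whose buyers are recruited again soon afterwards. For $s=1,\dots,h+5$, proceed as follows.

1. Set $P_s=L_{s-5}\cup\bigcup_{r=0}^{s-3}y^r(G_{s+1})$.
2. Apply Lemma 4.4 to $(\lambda^{s-3},P_s,t_s)$, choosing the LP solutions by a fixed rule. Call the prices $\lambda^s$, and draw the bundles $D_i^s$ with fresh randomness.
3. Put each $j\in P_s$ into $y_i^s$ for the first active player $i$ with $j\in D_i^s$, if there is one.

The final prices are $\lambda=\bigwedge_s\lambda^s$. Each player $i$ claims the bundle $y_i^{s(i)}$, where $s(i)$ is the last stage in which she is active. An item with several claimants goes to one with the smallest $s(i)$. This defines $x$.

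Each $y_i^s$ is loss-free at $\lambda^s$, by assumption for $s=0$ and by Lemma 2.2(a) otherwise. Hence $(x,\lambda)$ is loss-free. A player with $s(i)=0$ keeps $y_i$, and this has probability at least $1-\sum_{s\ge1}q_s\ge1-q$.

**Market clearing.** Let $\lambda_j>0$, and let $s$ be the last stage with $j\in P_s$. Then $s\le h$, because otherwise $t_s>n$ forces $\lambda^s_j=0$. Since $j\notin P_{s+5}$, we have $j\notin L_s$. So $j\in y^s_i$ for a player $i$ who is active in stage $s$ and lies outside $G_{s+2}\cup G_{s+3}$.

This player is not active in stage $s+1$, because $i\in G_s$. She is in no group $G_g$ with $g\ge s+4$, since otherwise $j\in P_{g-1}$. Thus $s(i)=s$, so $j$ is claimed and sold.

**Size of the pools.** Let $\delta_s=\mathbb E\,\mu(P_s)$. By induction, the triple $(P_r,\lambda^r,y^r)$ is determined by $G_1,\dots,G_{r+1}$ and the randomness of stages $1,\dots,r$. This has two consequences.

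First, $y^r$ is independent of $G_g$ for $g\ge r+2$. Hence
$$\mathbb E\,\mu\big(y^r(G_g)\big)\le q_g\,\delta_r\qquad(g\ge r+2).\tag{5}$$

Second, the pair $(P_s,\lambda^{s-3})$ is determined by $G_1,\dots,G_{s-2}$, by $G_{s+1}$, and by the randomness of earlier stages. It is therefore independent of $G_{s-1}$, $G_s$, and the randomness of stage $s$. Let $3\le s\le h$ and condition on this pair. Each player is active in stage $s$ with probability $q_s(1-q_{s-1})\ge q_s/2$, independently of the other players and of the bundles $D^s_i$. So an item $j\in P_s$ with $\lambda_j^s>0$ stays unassigned with probability at most $e^{-t_sq_s/2}\le q_{s+2}$.

For the other $s\ge1$ there is no such item, since $P_1=P_2=\emptyset$ and $t_s>n$ for $s>h$. Together with (5), this gives
$$\mathbb E\,\mu(L_s)\le3q_{s+2}\,\delta_s\quad(s\ge1),\qquad \mathbb E\,\mu(L_0)\le S(y,\mu)+2q_2\,\mu(R).\tag{6}$$

Put
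$$B=\mu(R)+\frac{S(y,\mu)+2q_2\,\mu(R)}{q_6}=O\big(\mu(R)+S(y,\mu)/q\big).$$
We show by induction that
$$\delta_s\le3q_{s+1}B\qquad(s\ge1).\tag{7}$$
The definition of $P_s$ and (5) give
$$\delta_s\le\mathbb E\,\mu(L_{s-5})+q_{s+1}\sum_{r=0}^{s-3}\delta_r.$$
By the induction hypothesis, the sum is at most $B+3qB\le2B$. It remains to bound the first term by $q_{s+1}B$. It is zero for $s<5$, and it is at most $q_6B$ for $s=5$ by (6). For $s\ge6$, (6) and the induction hypothesis bound it by
$$9q_{s-3}q_{s-4}B=9q\,2^{40-(s-8)^2}q_{s+1}B\le q_{s+1}B.$$
This proves (7).

**Regret.** The vectors $\lambda^s$ form three nonincreasing chains, one for each residue of $s$ modulo 3. Each chain starts at $\mu$, and Lemma 4.4 gives $W(\lambda^s)\le W(\lambda^{s-3})+t_s\,\mu(P_s)$. The final prices are the minimum of the last members of the three chains. By Lemma 2.2(c) and (7),
$$\mathbb E\,W(\lambda)\le3W(\mu)+\sum_{s=1}^{h+5}t_s\delta_s\le3W(\mu)+9B\sum_{s\ge1}2^{-2s-1}\big(\ln(1/q)+(s+2)^2\big).$$
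Here we used $t_s\le3\ln(1/q_{s+2})/q_s$. The last sum is $O(\ln(1/q))$. ∎

## 5. Polynomial-Time Approximation Algorithms

We adopt the computational model of Duguet et al. (2025). Values are rational numbers of polynomial encoding length, and value and demand queries are answered in polynomial time. We assume that rational probabilities can be sampled exactly.

We use the following result of Feige (2009). For every fixed $\eta>0$, a randomized polynomial-time algorithm with these oracles finds, for monotone subadditive valuations, an allocation whose expected welfare is at least $1/2-\eta$ times the configuration-LP value.

**Theorem 5.1.** *Fix a rational $\varepsilon\in(0,1/2)$. For markets with unit supplies and monotone subadditive valuations in this model, a randomized polynomial-time algorithm always returns a loss-free equilibrium $(x,\lambda)$, and*
$$\mathbb E\,\pi(x)\ge(1/2-\varepsilon)\rho,\qquad \mathbb E\,\mathrm{Reg}(x,\lambda)=O\big(\varepsilon^{-1}\log\varepsilon^{-1}\big)\,\rho.$$

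*Proof.* Put $\eta=\varepsilon/2$, $q=2^{-44}\eta$, and $t=\lceil\ln(1/q)/\eta\rceil$. The algorithm has four steps.

1. Compute $\lambda^*$ and apply Lemma 4.4 to $(\lambda^*,R,t)$. This gives prices $\mu\le\lambda^*$ with $W(\mu)\le t\rho$, and bundles $D_i$.
2. Run Feige's algorithm on the valuations $v_i(\mu;\cdot)$. Replace each resulting bundle by a subset of maximum utility at $\mu$, and call this allocation $z$.
3. Put each player into a group $G$ independently with probability $\eta$. Players outside $G$ keep $z_i$. Give every other item $j$ to the first $i\in G$ with $j\in D_i$, if there is one. Call this allocation $y$.
4. Apply the construction of Theorem 4.2 to $(y,\mu)$ and $q$.

The valuations in step 2 are monotone, and they are subadditive by Lemma 2.2(b). A demand query at $p\ge0$ is answered by a demand query for $\pi_i$ at $\mu+p$. A value query for $A$ is answered by a demand query with prices $\mu$ on $A$ and prohibitive prices elsewhere. Their LP value is
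$$\min_{p\ge0}\{W(\mu+p)+p(R)\}\ge\rho-\mu(R).$$
Hence $\mathbb E\,\sigma(z,\mu)\ge(1/2-\eta)(\rho-\mu(R))$.

The outcome $(y,\mu)$ is loss-free by Lemma 2.2(a), and $\mathbb E\,\sigma(y,\mu)\ge(1-\eta)\,\mathbb E\,\sigma(z,\mu)$. An item with $\mu_j>0$ is unsold with probability at most $e^{-\eta t}\le q$, so $\mathbb E\,S(y,\mu)\le q\,\mu(R)$. By (1),
$$\mathbb E\,\pi(y)\ge(1-\eta)(1/2-\eta)\big(\rho-\mu(R)\big)+(1-q)\,\mu(R)\ge(1-\eta)(1/2-\eta)\rho.$$
Theorem 4.2 now gives
$$\mathbb E\,\pi(x)\ge(1-q)\,\mathbb E\,\pi(y)\ge(1/2-\varepsilon)\rho,\qquad \mathbb E\,W(\lambda)\le3t\rho+O(\ln(1/q))\,\rho.$$

Steps 1 and 4 solve the dual configuration LP and $O(\sqrt{\log n})$ programs of the form (4). Demand queries separate over their constraints. So the ellipsoid method finds an optimal vertex and optimal multipliers of polynomial support in polynomial time (Grötschel et al. 1993). A vertex is determined by $n+m$ constraints with coefficients in $\{0,\pm1\}$. Each stage thus multiplies the common denominator of the prices by a number with polynomially many bits, and all encoding lengths stay polynomial. ∎

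## 6. Lower Bounds

Every equilibrium has regret at least $\rho-\mathrm{OPT}$ (Duguet et al. 2025). This can be a constant fraction of $\mathrm{OPT}$, so Theorem 4.3 has the right order for fixed $\varepsilon$. We now show that Theorem 4.1 is tight as well.

### 6.1. A Lower Bound via Set Cover

In the next market, a player keeps a large bundle only if she receives a fixed total discount. Clearing the market then amounts to a set cover problem. We use the classical instance with a logarithmic integrality gap (Vazirani 2001, Example 13.4), which Bhawalkar and Roughgarden (2011) also used in auction theory.

**Proposition 6.1.** *Let $k\ge6$ and $n=2^k$. There is a market with $n$ identical XOS players and $n^2$ items in which every return-proof equilibrium has regret at least $\frac{k-6}{4}\mathrm{OPT}$. Its unrestricted minimum regret is $O(\frac{\log n}{n})\,\mathrm{OPT}$.*

*Proof.* Let $R=\mathbb F_2^{2k}$, and let $H_a=\{j\in R:a\cdot j=1\}$ for $a\in R$. For $A\ne\emptyset$, put
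$$\pi_i(A)=\max\Big\{1,\ \max_{a\in R}|A\cap H_a|/n\Big\}.$$
This is an XOS valuation with one additive function for each item and one for each $a$. Since $\pi_i(A)\le1+|A|/n$, we have $\mathrm{OPT}\le\rho\le2n$.

Give one item each to $n-2k$ players. Distribute the remaining nonzero items among the other $2k$ players according to their first nonzero coordinate. This allocation has welfare at least $2n-2k-2$. So the unrestricted minimum regret $\rho-\mathrm{OPT}$ is at most $2k+2$.

Now let $(x,\lambda)$ be a return-proof equilibrium, and define the discounts $d_j=(1/n-\lambda_j)_+$. Call player $i$ *large* if $\pi_i(x_i)>1$, and let $\ell$ be the number of large players.

For a large player $i$, choose $a_i$ with $\pi_i(x_i)=|x_i\cap H_{a_i}|/n$. She can return $x_i\setminus H_{a_i}$ without losing value, so these items have price zero. Since $\lambda(x_i)\le\pi_i(x_i)\le|x_i|/n$, one of her items costs at most $1/n$. She could keep this item alone, and therefore
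$$d(x_i\cap H_{a_i})\ge\pi_i(x_i)-\lambda(x_i)\ge1-1/n.$$

A player who is not large holds at most one item of positive price. Indeed, if she holds two items, she can return either one without losing value.

The subspace $V=\{j:a_i\cdot j=0\text{ for all large }i\}$ has at least $n^22^{-\ell}$ elements. Its positively priced items are all sold, and none is sold to a large player. So there are at most $n$ of them, and
$$d(V)\ge(2^{k-\ell}-1)_+\ge(k-\ell)_+.$$
The sets $x_i\cap H_{a_i}$ and $V$ are pairwise disjoint. Hence
$$d(R)\ge\ell(1-1/n)+(k-\ell)_+\ge k-1.$$

For uniformly random $a$, each nonzero item lies in $H_a$ with probability $1/2$. So some $a$ has $d(H_a)\ge(k-2)/2$. Any player obtains utility at least $d(H_a)$ from the items of $H_a$ with positive discount. We conclude that
$$\mathrm{Reg}(x,\lambda)\ge\frac{n(k-2)}2-2n\ge\frac{k-6}4\,\mathrm{OPT}.\qquad∎$$

### 6.2. The Cost of High Welfare

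**Proposition 6.2.** *For every $k\ge2$, there is a market with $k+1$ XOS players and $2k$ items in which every return-proof outcome with welfare at least $(1-\frac1{4k})\mathrm{OPT}$ has regret at least $\frac{k-2}{4}\mathrm{OPT}$.*

*Proof.* The items are $e_1,\dots,e_k$ and a set $C$ of $k$ further items. Put
$$\pi_0(A)=\min\{2|A\cap C|,\,2k-1\},\qquad \pi_i(A)=2\max\{|A\cap\{e_i\}|,\,|A\cap C|\}\quad(1\le i\le k).$$
The first valuation is submodular, so all are XOS.

If player 0 receives all of $C$, the best possible welfare is $4k-1$. Otherwise, there are two cases. If no other player holds an item of $C$, welfare is at most $2(k-1)+2k$. If some other player does, the holders of items of $C$ have total value at most $2k$, and the remaining players have total value at most $2(k-1)$. In both cases, welfare is at most $4k-2$.

Thus $\mathrm{OPT}=4k-1$, and the welfare requirement forces $C\subseteq x_0$. Each item of $C$ then has marginal value 1 to player 0, so its price is at most 1. Every other player could obtain utility at least $k$ from $C$, but has utility at most 2. The regret is at least $k(k-2)\ge\frac{k-2}4\mathrm{OPT}$. ∎

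**Corollary 6.3.** *Let $\Gamma(n,\varepsilon)$ be the infimum of all $\gamma$ such that every market with $n$ players, unit supplies, and monotone subadditive valuations has a return-proof equilibrium with welfare at least $(1-\varepsilon)\mathrm{OPT}$ and regret at most $\gamma\,\mathrm{OPT}$. For $n\ge128$ and $\varepsilon\in(0,1]$,*
$$\Gamma(n,\varepsilon)=\Theta\big(\min\{n,\ 1/\varepsilon+\log n\}\big).$$
*The same holds if only XOS markets are considered.*

*Proof.* An optimal allocation with zero prices is a return-proof equilibrium with regret at most $n\,\mathrm{OPT}$. Together with Theorem 4.1, this gives the upper bound.

For the lower bound, we may add players with zero valuations, since they can hold only free items. Proposition 6.1 with $k=\lfloor\log_2n\rfloor\ge7$ gives $\Gamma=\Omega(\log n)$, which suffices for $\varepsilon>1/12$. For $\varepsilon\le1/12$, Proposition 6.2 with $k=\min\{n-1,\lfloor1/(4\varepsilon)\rfloor\}\ge3$ also gives $\Gamma=\Omega(\min\{n,1/\varepsilon\})$. ∎

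**Remark 6.4 (Multiple Units).** Theorem 4.1 fails if several copies of an item must share one price. Let $k=n+2$, take $u=nk+n+1$ copies of a single item, and let every player value $z$ copies at $\lceil z/k\rceil$. This valuation is monotone and subadditive. At a positive price, every return-proof quantity is $0$ or congruent to $1$ modulo $k$, so total sales cannot equal $u$. The price must therefore be zero. Then the best-response utilities sum to $n(n+1)$, while $\mathrm{OPT}\le2n+1$, so the regret is $\Omega(n)\,\mathrm{OPT}$.
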